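\documentclass[review,authoryear]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\He}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\begin{frontmatter}

\title{Exact Maximin Power under Non-Homogeneous Contamination with Proportionally Many Nuisance Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Level and power influence functions describe how a given test reacts to contamination of order $n^{-1/2}$. They do not tell us how much power can be guaranteed by the best test. For a fixed number of parameters, the classical answer is given by Huber's score. We answer this question for a one-sided linear hypothesis in the fixed-carrier normal regression model when the number of nuisance parameters may be proportional to the sample size. The error variance is unknown and every response has its own arbitrary contaminating distribution. Under two conditions on the entries of the hat matrix, we derive the exact asymptotic maximin power among all tests and construct tests attaining it. In balanced designs, leverage strictly lowers the classical power envelope but leaves the smallest detectable standardized effect unchanged, and Huber's score is no longer optimal.
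\end{abstract}

\begin{keyword}
Maximin Power \sep Power Influence Function \sep Robust Hypothesis Testing \sep Non-Homogeneous Observation \sep High-Dimensional Linear Regression.
\end{keyword}
\end{frontmatter}

\section{Introduction and Background}\label{SEC:intro}

A robust test should keep its level under contamination and lose as little power as possible. For independent non-homogeneous (INH) observations, \cite{GB18a} constructed tests from the density power divergence (DPD) of \cite{BHHJ98}. \cite{GB18b} derived their power and level influence functions (PIF and LIF) for composite hypotheses, with the fixed-carrier linear regression model (LRM) as the main application. In that analysis the $i$-th response is replaced, with probability $\epsilon/\sqrt n$, by its own contamination point $t_i$. Bounded influence functions then show that these particular tests are stable. Here we ask for the largest power that any test can guarantee under such contamination, and for the part of it that is lost to the nuisance parameters.

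When the number $p$ of parameters is fixed, the one-sided problem has a classical solution. Following \cite{Huber65}, asymptotically maximin tests were found by \cite{HC70} and \cite{Rieder78}, and with nuisance parameters by \cite{Wang81}. They clip the likelihood score. See \cite{Huber83} and \cite{Rieder94} for regression, and \cite{HR94} and \cite{Muller98} for optimality within classes of tests of several restrictions. In this theory the fitted values are consistent, so the residuals reveal the individual errors.

That is no longer so when $p/n$ stays positive, a regime already listed by \cite{Huber73}. For Gaussian designs, \cite{EK13} found that the residuals of an M-estimator carry an additional Gaussian noise. \cite{Bean13} optimized the convex loss for a known error law, and \cite{DM15} computed the minimax variance within the family of Huber estimators for identically distributed contaminated errors. \cite{LBE18} proved coordinatewise asymptotic normality of M-estimators for fixed designs. For contamination that depends on Gaussian covariates, \cite{DGKPX26} obtained optimal rates of estimation. To our knowledge, the maximin power was not known for any design in which $p/n$ stays positive.

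We determine it for a wide class of deterministic designs. Let $\He_k$ be the orthonormal Hermite polynomials of the standard normal law $\Phi$. For a signed measure $\nu$ put $\nu_k=\int \He_k\,d\nu$, and for $0\le h<1$ and $u\in\R$ define
\begin{equation}\label{EQ:I}
J(h,u;\nu)=(u-\nu_1)^2+\sum_{k\ge2}(1-h)^k\nu_k^2,
\qquad \II(h,u)=\inf_\nu J(h,u;\nu).
\end{equation}
The infimum is over $\nu=\epsilon(Q-Q')$, where $Q,Q'$ are compactly supported probability measures. Our main result, Theorem \ref{THM:main}, shows that the maximin power at level $\alpha$ is
\[
\Phi(d_n-z_\alpha)+o(1),\qquad d_n^2=\min_u\frac1n\sum_{i=1}^n\II(h_i,u_i).
\]
Here $h_i$ is the leverage of observation $i$, and $u/\sqrt n$ runs over the standardized mean vectors on the boundary of the alternative. Thus leverage discounts the $k$-th Hermite moment of the contamination by the factor $(1-h)^k$ for $k\ge2$. These moments are the evidence by which a test distinguishes contamination from a real effect. At $h=0$ the formula gives the classical envelope.

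The model and our tests are described in Section \ref{SEC:tests}. Their level and power under arbitrary contamination are derived in Section \ref{SEC:power}, and Section \ref{SEC:maximin} proves the maximin theorem. Section \ref{SEC:appl} applies it to balanced designs and to the Huber and DPD scores, with numerical values in Section \ref{SEC:num}. Section \ref{SEC:disc} discusses the scope of the results. General notations and the background results that we use are collected in \ref{APP:A}.

\section{Leverage Adjusted Tests for Composite Hypotheses under the INH Set-up}\label{SEC:tests}

Let $X$ be a fixed $n\times p$ matrix of rank $p=p_n$. We observe
\begin{equation}\label{EQ:model}
y=X\beta+\sigma e^*,\qquad e_i^*\sim(1-\epsilon_n)\Phi+\epsilon_nQ_i\ \text{ independently},\qquad \epsilon_n=\epsilon/\sqrt n .
\end{equation}
The radius $\epsilon>0$ is given, while $\beta$, $\sigma>0$ and the distributions $Q_1,\ldots,Q_n$ are unknown and arbitrary. Let $H=(h_{ij})=X(X^TX)^{-1}X^T$ and $h_i=h_{ii}$. We assume only the following about the design.
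\begin{enumerate}
\item[(C1)] $\max_ih_i\le\bar h$ for a constant $\bar h<1$.
\item[(C2)] $(\log n)^c\max_{i\ne j}|h_{ij}|\to0$ for every $c>0$.
\end{enumerate}
Both hold if $\max_ih_i=O(n^{-a})$ for some $a>0$. They also hold with probability tending to one when $\limsup p/n<1$ and the rows of $X$ are drawn from a centered normal law with any nonsingular covariance. Indeed, $H$ is then a uniformly distributed projection, whose entries differ from those of $(p/n)I$ by $O_P(\sqrt{\log n/n})$.

Consider a restriction $L^T\beta=l_0$ with $L\in\R^p\setminus\{0\}$. After a translation of $y$ we may take $l_0=0$. Let $v$ be the unit vector in the direction of $X(X^TX)^{-1}L$ and put
\[
\theta=v^TX\beta=L^T\beta\big/\{L^T(X^TX)^{-1}L\}^{1/2}.
\]
No condition is imposed on $L$. For a fixed $\Delta>0$ we test
\begin{equation}\label{EQ:hyp}
H_0:\theta\le0\qquad\text{against}\qquad H_{1,n}:\theta\ge\Delta\sigma .
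\end{equation}
Without contamination, the $t$-test has limiting power $\Phi(\Delta-z_\alpha)$ at $\theta=\Delta\sigma$. For $0<\alpha<1$ the maximin power is
\[
\pi_n(\Delta)=\sup\Big\{\inf_{H_{1,n}}\EE\varphi\ :\ \sup_{H_0}\EE\varphi\le\alpha\Big\},
\]
where $\varphi$ runs over all randomized tests and the inner extrema are over $\beta,\sigma,Q_1,\ldots,Q_n$.

We now define our tests. Write $M=I-H$, $m_i=1-h_i$, $D=\mathrm{diag}(m_i)$ and $\ell=\log n$. Let $\Psi$ be the space of odd functions whose derivative is a Schwartz function, and let $\Psi_1=\{\chi\in\Psi:\EE\chi'(Z)=1\}$, where $Z\sim\Phi$. Define
\begin{gather*}
K_h\psi(t)=\EE\psi(\sqrt{1-h}\,t+\sqrt h\,Z),\qquad b_h(\psi)=\|K_h\psi\|_\infty,\\
V_h(\psi)=\EE\psi(Z)^2-h\{\EE\psi'(Z)\}^2 .
\end{gather*}
For $\chi\in\Psi_1$ we have $V_h(\chi)=1-h+\EE\{\chi(Z)-Z\}^2$.

Choose deterministic weights $w\in\R^n$ with $Hw=\sqrt n\,v$ and $\|w\|_2^2=O(n)$. Choose scores $\chi_1,\ldots,\chi_n$ from a finite subset of $\Psi_1$ that does not depend on $n$. Put
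\begin{gather*}
g_i(x)=w_i\big\{m_i^{-1/2}\chi_i(m_i^{1/2}x)-x\big\}\,1\{|w_i|\le\ell^3\},\\
\Gamma(y)=\frac1{\sqrt n}\Big\{w^Ty+\sum_{i=1}^ng_i\big((D^{-1}My)_i\big)\Big\}.
\end{gather*}
Here $(D^{-1}My)_i$ is the error made in predicting $y_i$ by least squares from the other observations. So, apart from very large weights, $\Gamma$ replaces each response by its prediction plus a bounded function of the prediction error. Gross outliers would still spoil the predictions, and we first shrink them as follows:
\begin{align}
\widehat\sigma^2&=\frac1{n-p}\min\big\{\|M(y-o)\|_2^2:\ o\text{ has at most }\ell\sqrt n\text{ nonzero entries}\big\},\nonumber\\
\widehat o&\in\arg\min_{o\in\R^n}\Big\{\tfrac12\|M(y-o)\|_2^2+\widehat\sigma\ell\sum_im_i|o_i|\Big\},\label{EQ:lasso}\\
y^c&=y-\soft_{\widehat\sigma\ell^2}(\widehat o),\qquad \widehat\theta=\widehat\sigma\,\Gamma(y^c/\widehat\sigma).\nonumber
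\end{align}
The first line is a least trimmed squares scale \citep{Rousseeuw84}. The second is a Huber regression with a slowly growing cut-off, written in its penalized form \citep{SO11}. We set $\widehat\theta=0$ if $\widehat\sigma=0$. Our tests reject $H_0$ for large values of $\widehat\theta/\widehat\sigma$.

\section{Power and Level under Arbitrary Contamination}\label{SEC:power}

About $\epsilon\sqrt n$ responses are contaminated, and each of them can disturb all the residuals. The next theorem shows that their effects on $\widehat\theta$ nevertheless add up, whatever their sizes. Put
\begin{gather*}
\mathcal{IF}_i(t)=\frac{w_i}{\sqrt{m_i}}K_{h_i}\chi_i(t),\qquad
B_n=\frac\epsilon n\sum_{i=1}^n\frac{|w_i|}{\sqrt{m_i}}\,b_{h_i}(\chi_i),\\
\varsigma_n^2=\frac1n\sum_{i=1}^nw_i^2\Big[1+\frac{\EE\{\chi_i(Z)-Z\}^2}{m_i}1\{|w_i|\le\ell^3\}\Big].
\end{gather*}
Both $B_n$ and $\varsigma_n$ are bounded, and $\varsigma_n\ge1$.

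\begin{theorem}\label{THM:exp}
Assume (C1)--(C2). Uniformly in $\beta,\sigma,Q_1,\ldots,Q_n$, we have $\widehat\sigma/\sigma\to1$ in probability and
\[
\frac1{\varsigma_n}\Big\{\frac{\widehat\theta-\theta}\sigma-\frac\epsilon n\sum_{i=1}^n\int\mathcal{IF}_i\,dQ_i\Big\}\mathop{\rightarrow}^{\mathcal D}N(0,1).
\]
\end{theorem}

\noindent\textbf{Proof}
Since $w^TX\beta=\sqrt n\,\theta$, equivariance allows us to take $\beta=0$ and $\sigma=1$. Write $y=e+o^0$ with $o^0=(t-e)_E$. Here $e\sim N(0,I)$, the set $E$ contains each index independently with probability $\epsilon_n$, and $t_i\sim Q_i$, all independently. The average $n^{-1}\sum\mathcal{IF}_i(t_i)$ has variance $O(1/n)$. So we may fix $t\in\R^n$, provided that all estimates are uniform in $t$.

Inequalities between random quantities are understood to hold with probability tending to one, uniformly in $t$. We write $a\prec b$ if $|a|\le\ell^cb$ in this sense for some constant $c$. Let
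\[
\delta=\max\big\{n^{-1/8},\ \max_{i\ne j}|h_{ij}|^{1/2}\big\}.
\]
By (C2), $a\prec\delta$ implies $a=o_P(1)$. Let $N=D-M$ be the off-diagonal part of $H$, and put
\[
A=D^{-1}N,\qquad r=D^{-1}Me,\qquad \xi=e-r=Ae.
\]
Then $\|N\|\le1$, $r_i\sim N(0,1/m_i)$ and $\xi_i\sim N(0,h_i/m_i)$. We have $\|r\|_\infty\le\ell/4$ and $|E|\le\ell\sqrt n$, and $r_i+o_i^0=t_i-\xi_i$ for $i\in E$.

\medskip\noindent\textit{Step 1: The random set $E$.}
The rows of $N$ have Euclidean norm at most $1$ and entries at most $\delta^2$ in absolute value. Let $z$ be a vector independent of $E$, and $\widetilde A$ a deterministic matrix with $|\widetilde A_{ji}|\le C|N_{ji}|$. Bernstein's inequality and a union bound over the rows give
\begin{equation}\label{EQ:bern}
\|\widetilde Az_E-\epsilon_n\widetilde Az\|_\infty\prec\delta^2\|z\|_\infty .
\end{equation}
Let $N'$ keep the entries of $N$ that exceed $\ell/\sqrt n$ in absolute value. The absolute row sums of $N$ and $N'$ are at most $\sqrt n$ and $\sqrt n/\ell$. Hence (\ref{EQ:bern}) and Result 2 of \ref{APP:A} show that, for $U=E$,
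\begin{equation}\label{EQ:U}
\begin{gathered}
\max_j\sum_{i\in U}|N_{ji}|\le C,\qquad \max_j\sum_{i\in U}N_{ji}^2\le C\delta^2,\\
\max_j\sum_{i\in U}|N'_{ji}|=o(1),\qquad\|N_{UU}\|=o(1).
\end{gathered}
\end{equation}
These bounds remain true if a bounded number of arbitrary indices is added to $U$. Further, if $\|z\|_\infty\prec1$ and $s=-\epsilon_nAz$, then
\begin{equation}\label{EQ:s}
\|Az_E+s\|_\infty\prec\delta,\qquad\|s\|_2\le C\|z\|_\infty,\qquad\|s_E\|_2\prec\delta .
\end{equation}
The last bound follows from $\EE(\|s_E\|_2^2\mid z)=\epsilon_n\|s\|_2^2$.

\medskip\noindent\textit{Step 2: The scale.}
Let $\Pi_S$ project onto the span of the columns of $M$ indexed by $S$. If $S\supset E$, the minimum of $\|M(y-o)\|_2^2$ over $o$ supported on $S$ is $\|Me\|_2^2-\|\Pi_Se\|_2^2$. Therefore
\[
\|Me\|_2^2-\max_{|S|\le2\ell\sqrt n}\|\Pi_Se\|_2^2\le(n-p)\widehat\sigma^2\le\|Me\|_2^2 .
\]
The maximum is $\prec\sqrt n$ by a chi-square tail bound and a union bound. As $n-p\ge(1-\bar h)n$, we get $\widehat\sigma-1\prec n^{-1/2}$.

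\medskip\noindent\textit{Step 3: The cleaned responses.}
We construct the solution of (\ref{EQ:lasso}) on a candidate support and then check its optimality, a method familiar from \cite{Wainwright09} and \cite{CP09}. Since $M(y-o)=Dr+(D-N)(o^0-o)$, the optimality conditions are
\begin{equation}\label{EQ:kkt}
o=\soft_{\widehat\sigma\ell}\{r+o^0-A(o^0-o)\}.
\end{equation}
Apply (\ref{EQ:s}) to $z=\clip_\ell(t-\xi)-r$. Then $\|s\|_2\le C\ell$, so $E'=\{j:|s_j|>\ell/4\}$ has bounded size and (\ref{EQ:U}) holds for $U=E\cup E'$. The vector $o^*=\soft_\ell(r+o^0+s)$ is supported on $U$. Moreover $o^0-o^*=z_E+q$, where $q$ is supported on $U$ and $|q_i|\le|s_i|$. By (\ref{EQ:s}) and the second bound in (\ref{EQ:U}),
\begin{equation}\label{EQ:approx}
\|A(o^0-o^*)+s\|_\infty\prec\delta .
\end{equation}

Let $\bar o$ minimize the criterion in (\ref{EQ:lasso}) among vectors supported on $U$. It satisfies (\ref{EQ:kkt}) on $U$. Soft thresholding is nondecreasing and 1-Lipschitz in its argument, and 1-Lipschitz in the threshold. So the restriction $x$ of $\bar o-o^*$ to $U$ satisfies
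\[
(I-\Theta A_{UU})x=f,\qquad\|f\|_\infty\prec\delta,
\]
for a diagonal matrix $\Theta$ with entries in $[0,1]$. The last bound in (\ref{EQ:U}) gives $\|x\|_2\le2\|f\|_2$, and hence $\|x\|_1\le2|U|\|f\|_\infty\prec\delta\sqrt n$. Splitting $N$ into $N'$ and $N-N'$, we then obtain
\[
\|x\|_\infty\le\|f\|_\infty+o(1)\|x\|_\infty+C\ell n^{-1/2}\|x\|_1 ,
\]
so that $\|x\|_\infty\prec\delta$. For $j\notin U$, it follows from (\ref{EQ:approx}) and the first bound in (\ref{EQ:U}) that
\[
|r_j-\{A(o^0-\bar o)\}_j|\le\ell/2+o(1)<\widehat\sigma\ell .
\]
Thus $\bar o$ solves (\ref{EQ:lasso}). All solutions have the same value of $Mo$, so this strict inequality forces them to vanish outside $U$. Since $M_{UU}$ is invertible, $\widehat o=\bar o$.

Outside $E$ we have $|\widehat o_j|\le C\ell<\widehat\sigma\ell^2$, so these responses are not altered. On $E$ we have $\widehat o_i-\soft_\ell(t_i-\xi_i)\prec\delta$ uniformly. Because $\soft_{\ell^2}\circ\soft_\ell=\soft_{\ell+\ell^2}$, we conclude that
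\begin{equation}\label{EQ:clean}
y^c=\bar y+\gamma,\qquad\bar y=e+\bar z_E,\qquad\bar z=\clip_{\ell+\ell^2}(t-\xi)-r,
\end{equation}
where $\gamma$ is supported on $E$ and $\|\gamma\|_\infty\prec\delta$. The vector $\bar z$ is independent of $E$ and $\|\bar z\|_\infty\prec1$.

\medskip\noindent\textit{Step 4: Replacing $\widehat\theta$ by $\Gamma(\bar y)$.}
Each $g_i$ is odd and $\EE g_i'(r_i)=0$. Its first three derivatives, as well as $xg_i''(x)$ and $x^2g_i''(x)$, are bounded by $C\min(|w_i|,\ell^3)$. Put $f_i(x)=g_i(x)-xg_i'(x)$ and $r^c=D^{-1}My^c$. A Taylor expansion in the scale gives
\[
\widehat\theta-\Gamma(y^c)=\frac{\widehat\sigma-1}{\sqrt n}\sum_if_i(r_i^c)+O\{\ell^3\sqrt n(\widehat\sigma-1)^2\}.
\]
The $f_i$ are odd and $C\ell^3$-Lipschitz, so $\sum f_i(r_i)\prec\sqrt n$ by the Gaussian Poincar\'e inequality. Also $\|r^c-r\|_1\le C\sqrt n\|y^c-e\|_2\prec n^{3/4}$. Hence $\widehat\theta-\Gamma(y^c)\prec n^{-1/4}$.

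Next, $\sqrt n\,\nabla\Gamma(e)=w+MD^{-1}(g_i'(r_i))_i$. Each coordinate of the second term is a centered $C\ell^3$-Lipschitz function of $e$, so their maximum is $\prec1$. The Hessian of $\sqrt n\,\Gamma$ has norm at most $C\ell^3$ everywhere, and $\EE\|w_E\|_1=O(\sqrt n)$. Consequently
\[
\sqrt n\{\Gamma(y^c)-\Gamma(\bar y)\}\prec\|w_E\|_1\|\gamma\|_\infty+\|\gamma\|_1+(\|\bar z_E\|_2+\|\gamma\|_2)\|\gamma\|_2\prec\delta\sqrt n .
\]

\medskip\noindent\textit{Step 5: The contaminated observations.}
We have $D^{-1}M\bar y=r+\bar z_E+\zeta$ with $\zeta=-A\bar z_E$. By (\ref{EQ:s}), with $\bar s=-\epsilon_nA\bar z$,
\begin{equation}\label{EQ:zeta}
\|\zeta-\bar s\|_\infty\prec\delta,\qquad\|\bar s\|_2\prec1,\qquad\|\zeta_E\|_\infty\prec\delta,\qquad\|\zeta\|_2^2\prec\sqrt n .
\end{equation}
Write $\sqrt n\{\Gamma(\bar y)-\Gamma(e)\}=W_1+W_2$, where
\[
W_1=\sum_{i\in E}\{w_i\bar z_i+g_i(r_i+\bar z_i+\zeta_i)-g_i(r_i)\},\qquad
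W_2=\sum_{j\notin E}\{g_j(r_j+\zeta_j)-g_j(r_j)\}.
\]
Removing $\zeta_i$ from $W_1$ causes an error $\prec\delta\sqrt n$. For $|w_i|\le\ell^3$, since $\chi_i$ has limits at $\pm\infty$, the resulting summand differs by $o(1)|w_i|$ from
\[
Y_i=\frac{w_i}{\sqrt{m_i}}\big[\chi_i\{\sqrt{m_i}(t_i-\xi_i)\}-\chi_i(\sqrt{m_i}\,r_i)\big].
\]
The other indices satisfy $\sum|w_i|\le Cn/\ell^3$, and $\EE|\bar z_i|\le C\ell^2$. Their contributions to $W_1$ and to $\sum_{i\in E}Y_i$ are therefore $O_P(\sqrt n/\ell)$. So $W_1=\sum_{i\in E}Y_i+o_P(\sqrt n)$.

Given $e$, this sum has variance $O(\sqrt n)$ and mean $\epsilon_n\sum_iY_i$. The latter has variance $O(1)$ by the Poincar\'e inequality, and $\EE Y_i=\mathcal{IF}_i(t_i)$. Thus
\[
W_1/\sqrt n=\frac\epsilon n\sum_i\mathcal{IF}_i(t_i)+o_P(1).
\]

\medskip\noindent\textit{Step 6: The clean observations.}
Condition on $E$ and split $r=\widetilde r+r^\circ$, where $\widetilde r=D^{-1}(M-\Pi_E)e$ and $r^\circ=D^{-1}\Pi_Ee$. The projection $M-\Pi_E$ annihilates the coordinate vectors and the columns of $M$ indexed by $E$. Hence $\widetilde r$ is independent of $(e_E,r_E)$, whereas $r^\circ$ and $\zeta$ are functions of $(e_E,r_E)$. Given this pair, the Poincar\'e inequality bounds the variance of $W_2$ by $C\ell^6\|\zeta\|_2^2\prec\sqrt n$. Its conditional mean is
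\[
\sum_{j\notin E}\{\widetilde g_j(r_j^\circ+\zeta_j)-\widetilde g_j(r_j^\circ)\},\qquad\widetilde g_j(x)=\EE g_j(\widetilde r_j+x).
\]
Let $\omega_j=\Var r_j^\circ$, so that $\omega_j\le C$ and $\sum\omega_j\le C|E|$. From $\EE g_j'(\widetilde r_j+r_j^\circ)=0$ we get $|\widetilde g_j'(0)|\le C\ell^3\omega_j$. Since $\widetilde g_j'$ is even, $|\widetilde g_j'(x)|\le C\ell^3(\omega_j+x^2)$.

The numbers $c_j=\omega_j+(r_j^\circ)^2+\zeta_j^2$ satisfy $\|c\|_\infty\prec1$ and $\|c\|_1\prec\sqrt n$. By (\ref{EQ:zeta}), the conditional mean is in absolute value at most
\[
C\ell^3\sum_j|\zeta_j|c_j\prec\delta\|c\|_1+\|\bar s\|_2\|c\|_2\prec\delta\sqrt n .
\]
So $W_2=o_P(\sqrt n)$, and $\widehat\theta=\Gamma(e)+\epsilon n^{-1}\sum\mathcal{IF}_i(t_i)+o_P(1)$.

\medskip\noindent\textit{Step 7: Asymptotic normality.}
The Hermite expansion of $g_i(r_i)$ in the standard normal variable $\sqrt{m_i}\,r_i$ has no terms of degree below three. So $g_i(r_i)$ is centered and uncorrelated with $w^Te$. For $i\ne j$ its covariance with $g_j(r_j)$ is at most $C|h_{ij}|^3|w_iw_j|$ in absolute value. As $\sum_{j\ne i}|h_{ij}|^3\le\delta^2$, we obtain $\Var\Gamma(e)=\varsigma_n^2+O(\delta^2)$. Finally, $\|\nabla\Gamma\|_2\le C$ and $\|\nabla^2\Gamma\|\le C\ell^3/\sqrt n$. Result 1 of \ref{APP:A} completes the proof.
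\hfill$\square$

\medskip
Since each $\mathcal{IF}_i$ is odd, the bias in Theorem \ref{THM:exp} has supremum $B_n$ and infimum $-B_n$. This gives the following.

\begin{corollary}\label{COR:power}
Assume (C1)--(C2).
\begin{enumerate}
\item The test that rejects when $\widehat\theta>\widehat\sigma(B_n+z_\alpha\varsigma_n)$ has worst-case level $\alpha+o(1)$ and worst-case power
\[
\Phi\{(\Delta-2B_n)/\varsigma_n-z_\alpha\}+o(1).
\]
\item At $\theta=\Delta\sigma$ with $\Delta\ge0$, and with contamination at the points $t_1,\ldots,t_n$, the test that rejects when $\widehat\theta>\widehat\sigma z_\alpha\varsigma_n$ has rejection probability
\[
\Phi\Big\{\frac\Delta{\varsigma_n}+\frac\epsilon{n\varsigma_n}\sum_i\mathcal{IF}_i(t_i)-z_\alpha\Big\}+o(1).
\]
\end{enumerate}
\end{corollary}

Differentiating the leading term of Part 2 at $\epsilon=0$ gives the PIF and, for $\Delta=0$, the LIF. They involve the smoothed score $K_{h_i}\chi_i$ in place of $\chi_i$. This smoothing is the fixed-design counterpart of the additional Gaussian noise found by \cite{EK13}.

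\section{The Maximin Power}\label{SEC:maximin}

We first relate the function $\II$ of (\ref{EQ:I}) to the choice of a score. Write $m=1-h$, and let $\check Q$ be the reflection of $Q$ about zero. Let $\mathcal N$ be the convex set of measures $\epsilon(Q-\check Q)$, where $Q$ has a smooth, compactly supported probability density. The next lemma shows that nothing is lost by using regular scores and regular contaminations at the same time.

\begin{lemma}\label{LEM:dual}
For $0\le h<1$ and $u\in\R$,
\[
\II(h,u)=\inf_{\nu\in\mathcal N}J(h,u;\nu)=\sup_{\psi\in\Psi}\big\{2u\sqrt m\,\EE\psi'(Z)-V_h(\psi)-4\epsilon b_h(\psi)\big\}.
\]
\end{lemma}

\noindent\textbf{Proof}
Denote the supremum by $\II^-$. If $\psi=\sum c_k\He_k\in\Psi$, then $\EE\psi'(Z)=c_1$ and $V_h(\psi)=mc_1^2+\sum_{k\ge2}c_k^2$. Also $K_h\psi=\sum m^{k/2}c_k\He_k$ locally uniformly, because the $c_k$ decrease faster than any power of $k$. For every $\nu$ allowed in (\ref{EQ:I}), completing squares gives
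\begin{equation}\label{EQ:weak}
2u\sqrt m\,c_1-V_h(\psi)-2\int K_h\psi\,d\nu\le J(h,u;\nu).
\end{equation}
As $\|\nu\|\le2\epsilon$, we get $\II^-\le\II(h,u)\le\inf_{\mathcal N}J\le u^2$. It remains to prove that $\inf_{\mathcal N}J\le\II^-$.

The functions $K_h\psi$, $\psi\in\Psi$, extend continuously to $[-\infty,\infty]$. The odd measures on this interval with $\|\nu\|\le2\epsilon$ form a weakly compact convex set. The left side of (\ref{EQ:weak}) is concave in $\psi$ and continuous and affine in $\nu$. By the minimax theorem \citep{Fan53}, there is such a $\nu$ for which its supremum over $\psi$ equals $\II^-$.

This supremum is finite, so $\psi\mapsto\int K_h\psi\,d\nu$ is bounded in the norm of $L^2(\Phi)$. Take nondecreasing $\psi$ that vanish on $[-a,a]$ and tend to $\pm1$ at $\pm\infty$, and let $a\to\infty$. This shows that $\nu$ has no mass at $\pm\infty$. Hence the image of $\nu$ under the Markov kernel $K_h$ is $G\,d\Phi$ for an odd function $G=\sum G_k\He_k\in L^2(\Phi)$, and
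\begin{equation}\label{EQ:G}
\II^-=(u-G_1/\sqrt m)^2+\sum_{k\ge2}G_k^2 .
\end{equation}
For $\nu'\in\mathcal N$, the same continuous expression evaluated at $G'=K_h(d\nu'/d\Phi)$ equals $J(h,u;\nu')$. It therefore suffices to show that $G$ lies in the $L^2(\Phi)$-closure of these $G'$.

Otherwise, separation gives an odd $\psi\in L^2(\Phi)$ with
\[
\langle\psi,G\rangle>\sup_{\nu'\in\mathcal N}\int K_h\psi\,d\nu'=2\epsilon\|f\|_\infty,\qquad f=K_h\psi .
\]
In particular $f$ is bounded. We reach a contradiction by proving that
\begin{equation}\label{EQ:fubini}
\langle\psi,G\rangle\le\|f\|_\infty\|\nu\| .
\end{equation}
This is immediate for $h=0$. For $h>0$ the double integral need not converge absolutely, so we argue by analytic continuation.

Suppose first that $\int e^{at^2}d|\nu|<\infty$ for some $a>0$. For $0<\rho\le1$ let $P_\rho=K_{1-\rho^2}$, so that $P_\rho P_{\rho'}=P_{\rho\rho'}$ and $K_h=P_{\sqrt m}$. The kernel of $P_\rho$ has exponent $-(x-\rho t)^2/\{2(1-\rho^2)\}$. Moving $\rho$ from a point of $(0,1)$ to a nearby complex value changes this exponent by an arbitrarily small multiple of $x^2+t^2$. By dominated convergence, $\rho\mapsto\int P_\rho f\,d\nu$ is thus analytic on $(0,1)$. For $\rho<\sqrt m$ the function $P_{\rho/\sqrt m}f$ is bounded, so
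\[
\int P_\rho f\,d\nu=\langle P_{\rho/\sqrt m}f,G\rangle=\langle P_\rho\psi,G\rangle=\sum_k\rho^k\langle\psi,\He_k\rangle G_k .
\]
The series converges absolutely on $[-1,1]$. Hence the two ends agree on all of $(0,1)$, and letting $\rho\uparrow1$ gives (\ref{EQ:fubini}).

For general $\nu$ and $\kappa>1$, define
\[
\nu^\kappa(dt)=e^{-(\kappa-1)mt^2/(2h)}\Big[\nu*N\Big(0,\frac{h(\kappa-1)}{m\kappa}\Big)\Big](dt).
\]
This measure has Gaussian tails and $\|\nu^\kappa\|\le\|\nu\|$. Let $g=G\phi$, which is continuous. Completing the square shows that the image $G^\kappa d\Phi$ of $\nu^\kappa$ has Lebesgue density $\kappa^{-1/2}e^{-(\kappa-1)x^2/(2\kappa h)}g(x/\kappa)$. Therefore
\[
\|G^\kappa\|_{L^2(\Phi)}^2=\sqrt{2\pi}\int g(x)^2\exp\Big[\Big\{\frac{\kappa^2}2-\frac{\kappa(\kappa-1)}h\Big\}x^2\Big]dx\le\|G\|_{L^2(\Phi)}^2,
\]
because $h(\kappa+1)\le2\kappa$. As $\kappa\downarrow1$, $G^\kappa\to G$ pointwise and hence weakly in $L^2(\Phi)$. Applying (\ref{EQ:fubini}) to $\nu^\kappa$ and passing to the limit proves it for $\nu$.
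\hfill$\square$

\medskip
Now define
\begin{equation}\label{EQ:F}
F(h,\lambda)=\inf_{\chi\in\Psi_1}\Big\{\frac{\lambda^2}mV_h(\chi)+\frac{4\epsilon|\lambda|}{\sqrt m}\,b_h(\chi)\Big\}.
\end{equation}
This is the infimum of $V_h(\psi)+4\epsilon b_h(\psi)$ over $\psi\in\Psi$ with $\sqrt m\,\EE\psi'(Z)=\lambda$. So it is finite, even and convex in $\lambda$, and $F(h,\lambda)\ge\lambda^2$. By Lemma \ref{LEM:dual} and biconjugation,
\begin{equation}\label{EQ:conj}
\II(h,u)=\sup_\lambda\{2u\lambda-F(h,\lambda)\},\qquad F(h,\lambda)=\sup_u\{2u\lambda-\II(h,u)\}.
\end{equation}

\begin{lemma}\label{LEM:finite}
The functions $\II$ and $F$ are continuous on $[0,\bar h]\times\R$, and $\II(h,u)/u^2\to1$ uniformly in $h$ as $|u|\to\infty$. For each $\eta>0$ there are finite sets $\mathcal N^\eta\subset\mathcal N$ and $\Psi^\eta\subset\Psi_1$ that attain the infima in (\ref{EQ:I}) and (\ref{EQ:F}) to within $\eta(1+u^2)$ and $\eta(1+\lambda^2)$, respectively, for all $h\le\bar h$, $u$ and $\lambda$.
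\end{lemma}

\noindent\textbf{Proof}
The quantities $V_h(\psi)$, $b_h(\psi)$ and, for $\nu\in\mathcal N$, $J(h,u;\nu)$ are continuous in $(h,u)$. By Lemma \ref{LEM:dual}, (\ref{EQ:F}) and (\ref{EQ:conj}), each of $\II$ and $F$ is both an infimum and a supremum of continuous functions. Hence both are continuous, and on a compact set finitely many $\nu$ and $\chi$ come within $\eta$ of the infima.

For large $|\lambda|$, a single $\chi$ with $\EE\{\chi(Z)-Z\}^2\le\eta(1-\bar h)/2$ gives a value at most $(1+\eta)\lambda^2$ in (\ref{EQ:F}). For large $|u|$ it follows that $\II(h,u)\ge2u^2-F(h,u)\ge(1-\eta)u^2$, while $\nu=0$ gives the value $u^2$.
\hfill$\square$

\medskip
We can now prove the main result.

\begin{theorem}\label{THM:main}
Assume (C1)--(C2) and put
\begin{equation}\label{EQ:dn}
d_n^2=\min\Big\{\frac1n\sum_{i=1}^n\II(h_i,u_i):\ Hu=u,\ v^Tu=\Delta\sqrt n\Big\}.
\end{equation}
Then
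\[
\pi_n(\Delta)-\Phi(d_n-z_\alpha)\to0 .
\]
The same holds if $\sigma$ is known and the hypotheses are reduced to $\theta=0$ and $\theta=\Delta\sigma$. If $\liminf d_n>0$, the tests of Corollary \ref{COR:power}(1) come arbitrarily close to this power.
\end{theorem}

\noindent\textbf{Proof}
By Lemma \ref{LEM:finite}, (\ref{EQ:dn}) has a minimizer $u$. The choice $\Delta\sqrt n\,v$ shows that $d_n\le\Delta$, and so $\|u\|_2^2=O(n)$. Passing to subsequences, we may assume that $d_n\to d$. Fix $\eta>0$. In terms of the form $C\eta$ below, $C$ does not depend on $\eta$.

\medskip\noindent\textit{Lower bound.}
If $d=0$, use the test $\varphi\equiv\alpha$. Let $d>0$, and put $\mathcal V_0=\{x:Hx=x,\ v^Tx=0\}$. Optimality of $u$ in the convex problem (\ref{EQ:dn}) gives a vector $\lambda\perp\mathcal V_0$ such that $2\lambda_i$ is a subgradient of $\II(h_i,\cdot)$ at $u_i$. With $a=v^T\lambda/\sqrt n$ we have $H\lambda=a\sqrt n\,v$ and, by (\ref{EQ:conj}),
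\[
d_n^2=2\Delta a-\frac1n\sum_iF(h_i,\lambda_i).
\]
Since $F(h,\lambda)\ge\lambda^2$, this implies $\|\lambda\|_2\le2\Delta\sqrt n$ and $a\ge d_n^2/(2\Delta)$. Thus $w=\lambda/a$ satisfies the conditions of Section \ref{SEC:tests}. Choose $\chi_i\in\Psi^\eta$ for $(h_i,\lambda_i)$ as in Lemma \ref{LEM:finite}. Then
\[
d_n^2-C\eta\le2\Delta a-4aB_n-a^2\varsigma_n^2\le(\Delta-2B_n)_+^2/\varsigma_n^2 .
\]
Apply Corollary \ref{COR:power}(1) at a level $\alpha'<\alpha$. Letting $\eta\downarrow0$ and $\alpha'\uparrow\alpha$ gives $\liminf\pi_n(\Delta)\ge\Phi(d-z_\alpha)$.

\medskip\noindent\textit{Upper bound.}
Take $\sigma=1$. Choose $\nu^i=\epsilon(Q_i-\check Q_i)\in\mathcal N^\eta$ for $(h_i,u_i)$ as in Lemma \ref{LEM:finite}, with the $Q_i$ from a fixed finite set, and put $\mu=u/\sqrt n$. Keep only the null distributions with $X\beta\in\mathcal V_0$ and contaminations $Q_i$, and the alternatives with $X\beta\in\mu+\mathcal V_0$ and contaminations $\check Q_i$.

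This smaller problem is dominated and is invariant under translations by $\mathcal V_0$. By the Hunt--Stein theorem \citep[Theorem 8.5.1]{LR05}, it suffices to consider tests that depend only on $M_0y$, where $M_0=M+vv^T$.

Let $a_i=\epsilon(dQ_i/d\Phi-1)$ and $\check a_i(x)=a_i(-x)$. These functions are centered under $\Phi$ and are uniformly bounded, together with two derivatives. At $X\beta=0$ and $X\beta=\mu$, the densities with respect to the law of $e\sim N(0,I)$ are
\[
\mathcal L_0=\prod_i\Big\{1+\frac{a_i(e_i)}{\sqrt n}\Big\},\qquad
\mathcal L_1=\exp\Big(\mu^Te-\frac{\|\mu\|_2^2}2\Big)\prod_i\Big\{1+\frac{\check a_i(e_i-\mu_i)}{\sqrt n}\Big\}.
\]
Put
\[
S_0=\frac1{\sqrt n}\sum_ia_i(e_i),\quad S_1=\mu^Te+\frac1{\sqrt n}\sum_i\check a_i(e_i),\quad\Lambda_j=\exp\big(S_j-\tfrac12\Var S_j\big).
\]
The sum $n^{-1/2}\sum\{\check a_i(e_i-\mu_i)-\check a_i(e_i)\}$ has variance $O(1/n)$. By Stein's identity its mean is $-\Cov(\mu^Te,S_1-\mu^Te)+O(n^{-1/2})$. Expanding the logarithms therefore gives $\mathcal L_j-\Lambda_j\to0$ in probability. By Result 1, the $\Lambda_j$ are uniformly integrable and $\EE\Lambda_j\to1=\EE\mathcal L_j$. So the convergence also holds in $L^1$.

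Next we show that this expansion survives conditioning on $M_0e$, in the spirit of \cite{LY88}. Let $e'=M_0e+(I-M_0)e''$, where $e''$ is an independent copy of $e$. Given $M_0e$, the vectors $e$ and $e'$ are independent with the same law. Put $\bar S_j=\EE(S_j\mid M_0e)$ and $\bar\Lambda_j=\exp(\bar S_j-\frac12\Var\bar S_j)$.

As functions of $(e,e'')$, the variables $S_j(e)$, $S_j(e')$ and $\bar S_j$ have bounded gradients and Hessians of norm $O(n^{-1/2})$. Any two of the three have covariance $\Var\bar S_j$. By Result 1, each of the three expectations on the right of
\[
\EE\{\EE(\Lambda_j\mid M_0e)-\bar\Lambda_j\}^2=\EE\Lambda_j(e)\Lambda_j(e')-2\EE\Lambda_j\bar\Lambda_j+\EE\bar\Lambda_j^2
\]
equals $\exp(\Var\bar S_j)+o(1)$. Hence $\EE(\mathcal L_j\mid M_0e)-\bar\Lambda_j\to0$ in $L^1$.

It follows that, for every $c>0$, an invariant test of level $\alpha$ has power at most $c\alpha+\EE(\bar\Lambda_1-c\bar\Lambda_0)_+ +o(1)$. Along any subsequence on which its covariance matrix converges, $(\bar S_0,\bar S_1)$ is asymptotically normal by Result 1. Write $d_*^2=\lim\Var(\bar S_1-\bar S_0)$. The bound then tends to $c\alpha+\EE(e^{d_*Z-d_*^2/2}-c)_+$, which equals $\Phi(d_*-z_\alpha)$ at $c=e^{d_*z_\alpha-d_*^2/2}$.

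It remains to bound $d_*$. Since $a_i-\check a_i=d\nu^i/d\Phi$ is odd,
\[
S_1-S_0=\frac1{\sqrt n}\sum_i\Big\{(u_i-\nu_1^i)e_i-\sum_{k\ge3}\nu_k^i\He_k(e_i)\Big\}.
\]
The correlation of $e_i$ and $e_j'$ is $(M_0)_{ij}$, so
\[
\Var(\bar S_1-\bar S_0)=\frac1n\big\|M_0(u_i-\nu_1^i)_i\big\|_2^2+\frac1n\sum_{k\ge3}\sum_{i,j}\{(M_0)_{ij}\}^k\nu_k^i\nu_k^j .
\]
For fixed $\eta$, the sums $\sum_kk(\nu_k^i)^2$ are uniformly bounded. The terms with $i\ne j$ are then at most a constant times $n^{-1}\sum_{i\ne j}(|h_{ij}|^3+|v_iv_j|^3)=o(1)$. On the diagonal, $(M_0)_{ii}=m_i+v_i^2\le1$ and $(m_i+v_i^2)^k\le m_i^k+kv_i^2$. Therefore
\[
\Var(\bar S_1-\bar S_0)\le\frac1n\sum_iJ(h_i,u_i;\nu^i)+o(1)\le d_n^2+C\eta+o(1).
\]
Letting $\eta\downarrow0$ gives $\limsup\pi_n(\Delta)\le\Phi(d-z_\alpha)$. This part used only $\sigma=1$ and $\theta\in\{0,\Delta\}$, so it also proves the assertion about the reduced problem.
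\hfill$\square$

\section{Application: Testing a Coefficient in a Balanced Design}\label{SEC:appl}

Call the problem balanced if $h_i=p/n$ and $|v_i|=n^{-1/2}$ for all $i$. For example, take $p$ columns at random from a Hadamard matrix of order $n$ and test one coefficient. Hoeffding's inequality gives (C2) with probability tending to one.

Assume (C2) and $p/n\to h<1$. Since $\II(h,\cdot)$ is even and convex, Jensen's inequality shows that $u=\Delta\sqrt n\,v$ solves (\ref{EQ:dn}). Theorem \ref{THM:main} becomes
\begin{equation}\label{EQ:bal}
\pi_n(\Delta)\to\Phi\big\{\sqrt{\II(h,\Delta)}-z_\alpha\big\}.
\end{equation}

\noindent\textit{The Effect of Leverage:}\\
The alternative is measured in least squares standard errors, so the power without contamination does not depend on $h$. The next theorem shows that the maximin power does.

\begin{theorem}\label{THM:prop}
Let $\Delta_0=\epsilon\sqrt{2\pi}$.
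\begin{enumerate}
\item[(i)] For $\Delta>\Delta_0$, $\II(0,\Delta)=\Delta^2\EE\min(Z^2,c^2)$, where $\Delta\EE(Z-c)_+=\epsilon$. This is the classical value, attained by Huber's score.
\item[(ii)] For every $h\in[0,1)$, $\II(h,\Delta)=0$ if and only if $\Delta\le\Delta_0$.
\item[(iii)] For $\Delta>\Delta_0$, $\II(h,\Delta)$ is strictly decreasing in $h$ and is $O\{(1-h)^3\}$ as $h\uparrow1$.
\item[(iv)] As $x\downarrow0$, $\II(0,(1+x)\Delta_0)$ is of exact order $x^2$. For $h>0$, however,
\[
\II(h,(1+x)\Delta_0)\le\exp\{-(h-o(1))/x\}.
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof}
The densities $d\nu/d\Phi$, $\nu\in\mathcal N$, are dense in the set of odd $f\in L^2(\Phi)$ with $\EE|f(Z)|\le2\epsilon$, and $J$ is continuous in $f$. At $h=0$ we have $J=\EE\{\Delta Z-f(Z)\}^2$. For $\Delta>\Delta_0$ this is minimized by $f=\Delta\soft_c$, which proves (i).

For $\Delta\le\Delta_0$, the choice $f(t)=\Delta t$ is allowed and gives $J=0$ for every $h$. Conversely, suppose that $\II(h,\Delta)=0$. By (\ref{EQ:G}), a measure $\nu$ with $\|\nu\|\le2\epsilon$ has the same image under $K_h$ as $\Delta t\,d\Phi(t)$. Gaussian convolution is injective on finite measures, so $\Delta\EE|Z|\le2\epsilon$. This proves (ii).

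For (iii), fix $\nu'\in\mathcal N$ with $\nu_1'=\Delta$. Since $\nu'$ is odd, $J(h,\Delta;\nu')=O\{(1-h)^3\}$. Now take a minimizing sequence for $\II(h,\Delta)>0$. If the sum over $k\ge2$ in (\ref{EQ:I}) tended to zero along a subsequence, then $(1-s)\nu+s\nu'$ would have limiting value $(1-s)^2\II(h,\Delta)+s^2J(h,\Delta;\nu')$. For small $s>0$ this is below the infimum. So the sum stays away from zero. Increasing $h$ to $h'$ multiplies it by at most $\{(1-h')/(1-h)\}^2<1$, which proves (iii).

The first claim in (iv) follows from (i), since $c$ is of exact order $x$. For the second, take $f(t)=\Delta t(1+\cos\omega t)$ with $\Delta=(1+x)\Delta_0$. Integration by parts gives
\[
\EE|f(Z)|=2\epsilon(1+x)\{1-\omega^{-2}+O(\omega^{-4})\},
\]
which is at most $2\epsilon$ for a choice $\omega^2=(1-o(1))/x$. The operator $K_h$ maps $t\cos\omega t$ to $\partial_\omega\{e^{-h\omega^2/2}\sin(\omega\sqrt m\,t)\}$. Hence $J\le C\omega^2e^{-h\omega^2}$.
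\hfill$\square$

\medskip\noindent\textit{Monotone Scores:}\\
If $\chi\in\Psi_1$ is nondecreasing, then $1=\EE Z\chi(Z)\le\chi(\infty)\EE|Z|$. So $b_h(\chi)=\chi(\infty)\ge\sqrt{\pi/2}$. In a balanced problem, $v^Tw=\sqrt n$ forces $\|w\|_1\ge n$. Hence, for all weights and all nondecreasing scores,
\[
2B_n\ge\Delta_0/\sqrt{1-p/n}.
\]
This covers smoothed Huber scores with any cut-offs. The corresponding tests of Corollary \ref{COR:power}(1) have worst-case power at most $\alpha+o(1)$ throughout the range
\[
\Delta_0<\Delta\le\Delta_0/\sqrt{1-h}.
\]
In the same range the maximin power (\ref{EQ:bal}) exceeds $\alpha$. Moreover, $\II$ is homogeneous of degree two in $(\Delta,\epsilon)$. Thus, for every $h>0$, there are values of $(\Delta,\epsilon)$ for which the maximin power is arbitrarily close to one while these tests guarantee no more than their level.

\medskip\noindent\textit{DPD Scores:}\\
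The DPD with tuning parameter $\tau>0$ has the normalized score $\chi_\tau(x)=(1+\tau)^{3/2}xe^{-\tau x^2/2}\in\Psi_1$. A Gaussian integral gives
\[
K_h\chi_\tau(t)=\Big(\frac{1+\tau}{1+\tau h}\Big)^{3/2}\sqrt m\,t\,\exp\Big\{-\frac{\tau mt^2}{2(1+\tau h)}\Big\}.
\]
With $w=\sqrt n\,v$ and $\chi_i=\chi_\tau$ for all $i$, we obtain
\begin{equation}\label{EQ:dpd}
B_n\to\frac{\epsilon(1+\tau)^{3/2}}{(1+\tau h)\sqrt{e\tau(1-h)}},\qquad
\varsigma_n^2\to\frac1{1-h}\Big\{\frac{(1+\tau)^3}{(1+2\tau)^{3/2}}-h\Big\}.
\end{equation}
At $h=0$ the second limit is the variance factor of the minimum DPD estimator used by \cite{GB18b}. Smoothing lowers the peak of a redescending score, which produces the factor $1+\tau h$. It cannot lower the supremum of a monotone score.

\section{Numerical Illustrations}\label{SEC:num}

Table \ref{TAB:thr} gives the value of $\Delta/\epsilon$ above which the limiting worst-case power exceeds $\alpha$ in a balanced problem. The entries are evaluated from Theorem \ref{THM:prop}(ii), the bound for monotone scores and (\ref{EQ:dpd}); no simulation is involved.

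\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
Limit of $p/n$ & 0 & 0.25 & 0.5 & 0.75\\
\hline
Best among all tests & 2.51 & 2.51 & 2.51 & 2.51\\
Monotone scores (lower bound) & 2.51 & 2.89 & 3.54 & 5.01\\
DPD score, $\tau=0.5$ & 3.15 & 3.23 & 3.57 & 4.58\\
DPD score, $\tau=1$ & 3.43 & 3.17 & 3.23 & 3.92\\
DPD score, $\tau=2$ & 4.46 & 3.43 & 3.15 & 3.57\\
\hline
\end{tabular}
\caption{Detection thresholds for $\Delta/\epsilon$.}\label{TAB:thr}
\end{table}

At $h=0$, monotone scores can approach the optimal threshold and DPD scores cannot. At $h=0.5$ and $h=0.75$, suitable DPD scores have a lower threshold than every monotone score, although they remain above the optimum.

\section{Discussions}\label{SEC:disc}

We have determined the power that can be guaranteed under non-homogeneous contamination of the responses in a normal LRM with proportionally many nuisance parameters. The upper bound applies to every test, including the original DPD based tests. The formulas (\ref{EQ:dpd}) concern the DPD score used as in Section \ref{SEC:tests}.

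Condition (C2) cannot simply be dropped. Suppose that the observations form $n/2$ pairs, each with its own mean, and that $v=n^{-1/2}(1,\ldots,1)^T$. This problem is balanced with $h=1/2$, and $M_0y$ is equivalent to the pair differences together with $v^Ty$. Under the null, contaminate only the first member of each pair, by $N(\Delta/\epsilon,1)$. Under the alternative, contaminate only the second, by $N(-\Delta/\epsilon,1)$. Couple the two models so that the same $k$ pairs are affected. The differences then coincide, and the conditional means of $v^Ty$ differ by $\Delta-2k\Delta/(\epsilon\sqrt n)=o_P(1)$. So $\pi_n(\Delta)\to\alpha$ for every $\Delta$, in contrast with (\ref{EQ:bal}).

For a general linear hypothesis with several restrictions, confining $L^T\beta-l_0$ to a line gives an LRM with one restriction. If its hat matrix satisfies (C1)--(C2), Theorem \ref{THM:main} gives the exact power envelope in that direction. We have not determined the maximin power against all directions simultaneously. We also have no closed form for the optimal scores when $h>0$; a related problem with Gaussian smoothing of the contamination, for the Fisher information, is studied by \cite{BC83}. Finally, the trimmed scale is the only non-convex minimization in the computation of $\widehat\theta$. It can be replaced by any regression invariant, scale equivariant estimator with the accuracy obtained in Step 2.

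\appendix
\section{Notations and Background Results}\label{APP:A}

\noindent
$\phi$ is the standard normal density, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\Phi)$. The symbol $\|\cdot\|$ denotes the operator norm of a matrix and the total variation norm of a measure. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere, and $A_{SS}$ is a principal submatrix of $A$. The maps $\soft_b(x)=\mathrm{sign}(x)(|x|-b)_+$ and $\clip_b(x)=x-\soft_b(x)$ act coordinatewise. Constants $C$ do not depend on $n$ or on the contamination points.

\medskip\noindent\textit{Result 1.}
Let $W=f(\mathbf Z)$, where $\mathbf Z$ is a standard normal vector of any dimension and $f\in C^2$ satisfies $\|\nabla f\|_2\le\kappa_1$ and $\|\nabla^2f\|\le\kappa_2$. The Gaussian Poincar\'e and concentration inequalities give $\Var W\le\EE\|\nabla f(\mathbf Z)\|_2^2$ and $\EE e^{s(W-\EE W)}\le e^{s^2\kappa_1^2/2}$ for real $s$. By \citet[Theorem 2.2]{Chatterjee09}, the total variation distance between $W$ and the normal law with the same mean and variance is at most $2\sqrt5\,\kappa_1\kappa_2/\Var W$. This bound was used for regression M-estimators by \cite{LBE18}.

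Consequently, along a sequence with $\kappa_1=O(1)$, $\kappa_2\to0$ and $\Var W\to\omega\ge0$, the variable $W-\EE W$ converges to $N(0,\omega)$, together with all its exponential moments.

\medskip\noindent\textit{Result 2} \citep[Theorem 1.1]{Tropp08}.
Let $N$ be a symmetric $n\times n$ matrix with zero diagonal and columns $N_j$, where $n\ge3$. Let $E$ contain each index independently with probability $q$. Then, for a universal constant $C$,
\[
\EE\|N_{EE}\|\le C\Big\{\log n\,\max_{i,j}|N_{ij}|+\sqrt{q\log n}\,\max_j\|N_j\|_2+q\|N\|\Big\}.
\]

\end{document}
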